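# A square-root law for the number of settings in short-time Hamiltonian learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hamiltonian can be learned by preparing product states, evolving them briefly and measuring every qubit. We ask how many distinct preparation and measurement settings this takes when the interactions have arbitrary range and weight. For every family spanned by $M$ Pauli strings, $O(\sqrt M)$ settings suffice. Their statistical error is within a constant factor of the quantum limit for the same number of shots and evolution time. Some families need $\Omega(\sqrt M)$ settings. If the strings are unknown, one list of $O(n\sqrt M\log^2M)$ settings recovers every $M$-term Hamiltonian on $n$ qubits. We also determine the minimal number of settings for each Pauli family up to a factor $\ln M$, and show that $\lceil\sqrt{2M+2}\,\rceil$ product settings identify any $M$-parameter linear family.

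**Introduction.** Calibrating a quantum device means estimating the Hamiltonian that drives it. The cost is usually counted in shots or in evolution time. It also depends on the number of state preparation and measurement (SPAM) settings, because changing a setting can be much slower than repeating one.

Short-time dynamics reduce the task to linear algebra [1, 2]. Zubida, Yitzhaki, Lindner and Bairey [3] observed that, at a fixed number of shots, the reconstruction error stops improving once enough settings are used. They explained this for short-ranged Hamiltonians with a periodic design that runs through all local configurations. Overlapping tomography gives related designs for terms of bounded weight [4, 5]. The size of these designs is exponential in the range or weight.

Later work has greatly reduced the number of shots, both for local Hamiltonians [6–8] and for terms of any weight [9]. For the number of settings, the bounds we know that cover every $M$-term family are at least linear in $M$. Compressed sensing uses $O(Mn)$ configurations and takes one number from each [1]. General sparsification theorems reduce any design to $O(M)$ settings [10]. One initial state can determine a generic local Hamiltonian [11], but it fails for Hamiltonians that leave it stationary.

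Here we show that the worst-case number of settings is $\Theta(\sqrt M)$, and that using so few costs only a constant factor in statistical error. There is no such saving for states: the expectation values of the $M=3^k$ full-weight strings on $k$ qubits need $M$ product bases [5]. The saving for Hamiltonians comes from the freedom to exchange the preparation and measurement axes.

**Problem setting.** Let $\mathcal P$ be a set of $M$ non-identity Pauli strings on $n$ qubits, and let
$$H=\sum_{P\in\mathcal P}c_PP .$$
A *setting* $s$ consists of a pure product state $\psi_s$ and traceless single-qubit observables $\beta_1,\dots,\beta_n$ with eigenvalues $\pm1$. As in [3], the evolution time is not part of the setting. One shot samples all the products $\beta^S=\prod_{i\in S}\beta_i$ with $S\ne\emptyset$. Their time derivatives obey Ehrenfest's equation,
$$b_{s,S}:=\partial_t\langle\beta^S\rangle\big|_{t=0}=\sum_PK_{(s,S),P}\,c_P,\qquad K_{(s,S),P}=i\langle\psi_s|[P,\beta^S]|\psi_s\rangle. \tag{1}$$
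A list of $m$ settings *identifies* the family if $K$ has rank $M$. Following [3], we measure its accuracy by
$$a_{\rm stat}=\operatorname{Tr}\big[(K^{\mathsf T}K/m)^{-1}\big].$$
Suppose the observables are uncorrelated and have unit variance in the initial state. Then least squares on $N$ equally divided shots of duration $\delta t$ has total variance $a_{\rm stat}/(N\delta t^2)$, to leading order in $\delta t$.

Any shot of this duration, even an entangled one, has quantum Fisher information at most $4\delta t^2$ about each coefficient [12]. The benchmark for unbiased estimation is therefore $a_{\rm stat}=M/4$.

**Algorithm.** We use *complementary* settings. On each site choose two different axes $\alpha_i,\beta_i\in\{X,Y,Z\}$ and a sign $\epsilon_i$. Prepare the eigenstate of $\alpha_i$ with eigenvalue $\epsilon_i$, and measure $\beta_i$. At $t=0$ the outcomes are independent fair coins, so the $\beta^S$ are uncorrelated and have unit variance.

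For fixed axes, every Pauli string has a unique expression
$$P=\zeta_P\,\beta^{S}\alpha^{T},\qquad \zeta_P=\pm i^{|S\cap T|}.$$
Here $S=S_P$ is the set of sites where $P$ anticommutes with $\alpha_i$, and $T=T_P$ is the set where it anticommutes with $\beta_i$. We picture $P$ as the cell in *row* $S$ and *column* $T$ of a table. Rows and columns are both called *lines*. We call $P$ *visible* if $|S\cap T|$ is odd.

The vectors $\beta^S\psi_s$ are orthonormal, and $P\psi_s=\zeta_P\epsilon^{T_P}\beta^{S_P}\psi_s$ with $\epsilon^T=\prod_{i\in T}\epsilon_i$. Hence
$$K_{(s,S),P}=2\operatorname{Im}\langle\beta^SP\rangle=\begin{cases}\pm2\,\epsilon^{T_P}&\text{if $P$ is visible and }S=S_P,\\0&\text{otherwise,}\end{cases}\tag{2}$$
where the prefactor $\pm$ depends only on $P$ and the axes. A setting thus measures one signed sum along each row. Exchanging $\alpha$ and $\beta$ transposes the table and preserves visibility, so it measures sums along columns.

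For uniformly random axes, each site in the support of $P$ lies in $S\cap T$ independently with probability $1/3$. A string of weight $|P|$ is therefore visible with probability
$$p_P=\tfrac12\big(1-3^{-|P|}\big)\ge\tfrac13. \tag{3}$$
The condition $\alpha_i\ne\beta_i$ matters here. With the independent axes of [3], a string enters some equation with probability at most $(7/9)^{|P|}$. That product Pauli experiments can avoid a penalty for weight is known from Zhou and Gong [9].

Equation (2) also tells us which observables to use. An equation vanishes unless $S$ lies inside the support of a term, and extra equations cannot increase $a_{\rm stat}$. So observables of the Hamiltonian's own range minimize the statistical error in complementary settings, in line with the conjecture of [3].

The square root comes from an elementary fact.

**Lemma 1.** *Any $M$ cells of a table can be assigned, each to its own row or its own column, so that no line receives more than $\sqrt M$ cells.*

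*Proof.* Assign a cell to its row if that row contains at most $\sqrt M$ of the cells, and otherwise to its column. Fewer than $\sqrt M$ rows are of the second kind, and each meets a given column once. ∎

Four questions remain.

1. How many random settings bring the error close to the benchmark?
2. Can structured settings do better, and what is the limit?
3. How many settings does a particular family need?
4. What changes if the terms are unknown, or are not Pauli strings?

**Estimating the reconstruction error.** Let $\kappa$ be the least integer such that, for every choice of axes, the visible strings of $\mathcal P$ can be assigned to their lines with at most $\kappa$ per line. Lemma 1 gives $\kappa\le\sqrt M$.

**Theorem 2.** *Draw $m\ge576\,\kappa\ln(M/\delta)$ complementary settings independently and uniformly. With probability at least $1-\delta$, they identify the family and $a_{\rm stat}\le6M$.*

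The error can reach this level long before $K^{\mathsf T}K/m$ approaches its average. Take the strings $Y_0Z_j$ with $1\le j\le M$. In a third of the settings, about $M/3$ of them are visible in the single row $\{0\}$. The largest eigenvalue of $K^{\mathsf T}K/m$ is then at least of order $M/m$, while the average matrix has norm at most $2$. The proof, in Appendix B, deals with crowded rows by rescaling the coefficients. The rescaling resembles Forster's transform [13].

Geometry can make $\kappa$ much smaller than $\sqrt M$. For terms contained in cubes of side $k$ in $\mathbb Z^D$, Appendix B gives $\kappa\le3^D2^{k^D}$. In fixed dimension, $O\big(2^{k^D}(k^D+\log n)\big)$ random settings then suffice. The periodic design of [3] has no dependence on $n$, but uses $6^{(2k-1)^D}$ initial states.

**Structured settings.** To remove the logarithm, we let the sign patterns run through a coset of a random binary linear code. Two strings in one row then either decouple exactly or collide exactly, and we can solve for the coefficients in rounds. Hashing followed by peeling is standard for sparse Fourier transforms, including peeling along rows and columns [14]. It has also been applied to Pauli noise and to Hamiltonians [15, 16]. What we need in addition is a bound on the accumulated error for every pattern of cells.

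**Theorem 3.** *For every $\mathcal P$ there is a random list of fewer than $2^{15}\sqrt M$ complementary settings, with a linear decoder, that has the following property. Suppose each setting is run independently and estimates each of its derivatives $b_{s,S}$ with variance at most $v$ and bias at most $B$. Estimates from the same setting may be correlated. Then, averaging over the list and the data,*
$$\mathbb E\|\hat c-c\|_2^2\le v\sqrt M+4MB^2. \tag{4}$$
*In particular:*

*(a) Some fixed list of fewer than $2^{15}\sqrt M$ settings has $a_{\rm stat}\le2^{15}M$.*

*(b) Given a bound $\|H\|\le\Lambda$, a budget of $N\ge2^{15}\sqrt M$ shots yields $\mathbb E\|\hat c-c\|_2^2=O(M\Lambda^2\ln^2N/N)$.*

Part (b) includes the systematic error and uses only forward evolution. The proof is in Appendix C. We have not optimized the constants.

The exponent $1/2$ cannot be lowered. The obstruction is the familiar one from unitary tomography [17].

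**Proposition 4.** *For every $M$ there is a family of $M$ strings for which any list of product states that determines every $H$ has more than $\sqrt M/2$ members. This holds for arbitrary evolution times and measurements.*

*Proof.* Let $k=\lfloor\log_4(M+1)\rfloor$, so that $2^k>\sqrt M/2$. Include in $\mathcal P$ all non-identity strings on the first $k$ qubits. Given fewer than $2^k$ product states, choose a unit vector $\phi$ on these qubits orthogonal to all their restrictions. The traceless part of $|\phi\rangle\langle\phi|$ is a nonzero member of the family. It leaves every state in the list stationary, as does $H=0$. ∎

**Symmetry reduces identification to counting.** Many families need far fewer settings than the worst case. Consider either uniform complementary settings or *generic* settings, in which all preparation and measurement Bloch vectors are independent and uniform. For $\mathcal Q\subseteq\mathcal P$, let $r(\mathcal Q)$ be the expected number of independent equations that one setting gives for the subfamily $\mathcal Q$. Set
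$$\rho=\max_{\emptyset\ne\mathcal Q\subseteq\mathcal P}\frac{|\mathcal Q|}{r(\mathcal Q)}.$$

**Theorem 5.** *For either distribution, $m$ independent settings identify the family with probability at most $m/\rho$ and at least $1-Me^{-m/\rho}$. With $\rho$ computed for generic settings, the size $m_{\min}$ of the smallest identifying list of product settings obeys*
$$\rho\le m_{\min}\le\rho\ln M+1.$$
*If $\mathcal P$ consists of all strings whose support is an edge of a hypergraph $\mathcal E$, this generic value is*
$$\rho=\max_{\emptyset\ne\mathcal F\subseteq\mathcal E}\frac{\sum_{e\in\mathcal F}3^{|e|}}{|\partial\mathcal F|},$$
*where $\partial\mathcal F$ is the collection of nonempty sets contained in some edge of $\mathcal F$.*

Up to a logarithm, the only obstruction is therefore a subfamily with more unknowns than equations. Appendix D proves this by showing that a worst subspace can be chosen invariant under Pauli conjugation. The argument is the standard one behind Harder–Narasimhan filtrations.

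**Learning unknown terms.** Suppose we know only that $H$ has at most $M$ terms from a dictionary $\mathcal D$ of non-identity strings. We take $\alpha_i=Z$ on all sites in half of the settings, and $\alpha_i=X$ in the other half. The signs and the complementary measurement axes are independent and uniform. With $K$ now indexed by $\mathcal D$, we use the Dantzig selector [18],
$$\hat c\in\arg\min\big\{\|x\|_1:\ \|K^{\mathsf T}(Kx-\hat b)\|_\infty\le m\eta\big\}. \tag{5}$$

**Theorem 6.** *There is an absolute constant $C$ such that, if $m\ge C\sqrt M\ln^2(2M)\ln(2|\mathcal D|/\delta)$, the following holds with probability at least $1-\delta$. For every $M$-sparse $c$, and all $\hat b$ and $\eta$ for which $c$ is feasible in (5),*
$$\|\hat c-c\|_1\le64M\eta .$$
*If $\|H\|\le\Lambda$, then $N$ equally divided shots make $c$ feasible with probability $1-\delta$, for $\eta=O\big(\Lambda\ln N\sqrt{\ln(2|\mathcal D|/\delta)/N}\big)$.*

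The proof is in Appendix E. For the dictionary of all strings, the theorem uses $O(n\sqrt M\log^2M)$ settings, compared with $O(nM)$ in [1]. The linear program has size polynomial in $|\mathcal D|$, so it is efficient only for dictionaries of polynomial size.

**General linear families.** Physical parameters often multiply long sums of Pauli strings. The table is then of no help, but the square-root law still holds for identification.

**Theorem 7.** *Let $\mathcal W$ be any $M$-dimensional real space of traceless Hermitian operators on $n$ qubits. Almost every list of $\lceil\sqrt{2M+2}\,\rceil$ product settings identifies $\mathcal W$.*

For the full family on $k$ qubits, each setting gives $2^k-1$ equations, so $\sqrt{M+1}+1$ settings are necessary. The leading constant is thus within $\sqrt2$ of the best possible. The proof, in Appendix F, adapts the idea behind the max-rank inequality of Briët et al. [19] to product vectors. We make no claim about conditioning for these families.

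**Conclusions.** A product setting measures many linear combinations of Hamiltonian coefficients at once, and exchanging its axes measures a transverse collection. As a result, order $\sqrt M$ settings learn any $M$ Pauli coefficients with statistical error of the optimal order, and some families need that many.

We do not know whether the logarithm in Theorem 2 is needed when $\kappa$ is of order $\sqrt M$, or whether the constant $\sqrt2$ in Theorem 7 can be lowered to $1$. We also leave open a polynomial-time decoder for the full dictionary, and the corresponding exponent for dissipative dynamics.

## References

1. A. Shabani, M. Mohseni, S. Lloyd, R. L. Kosut and H. Rabitz, Phys. Rev. A **84**, 012107 (2011).
2. M. P. da Silva, O. Landon-Cardinal and D. Poulin, Phys. Rev. Lett. **107**, 210404 (2011).
3. A. Zubida, E. Yitzhaki, N. H. Lindner and E. Bairey, *Optimal short-time measurements for Hamiltonian learning*, arXiv:2108.08824.
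4. J. Cotler and F. Wilczek, Phys. Rev. Lett. **124**, 100401 (2020).
5. K. Hansenne et al., *Optimal overlapping tomography*, arXiv:2408.05730.
6. J. Haah, R. Kothari and E. Tang, arXiv:2108.04842.
7. D. Stilck França et al., Nat. Commun. **15**, 311 (2024).
8. L. Lewis, E. Tang and J. Wright, *Learning the structure of open quantum systems*, arXiv:2606.30358.
9. T. Zhou and W. Gong, *Optimal ansatz-free Hamiltonian learning in situ*, arXiv:2606.19486; see also arXiv:2607.23044.
10. M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, *Sparse sums of positive semidefinite matrices*, ACM Trans. Algorithms **12**, 9 (2016).
11. Z. Li, L. Zou and T. H. Hsieh, *Hamiltonian tomography via quantum quench*, arXiv:1912.09492.
12. S. Boixo, S. T. Flammia, C. M. Caves and J. M. Geremia, Phys. Rev. Lett. **98**, 090401 (2007).
13. J. Forster, J. Comput. Syst. Sci. **65**, 612 (2002).
14. B. Ghazi et al., *Sample-optimal average-case sparse Fourier transform in two dimensions*, Allerton Conference (2013).
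15. R. Harper, W. Yu and S. T. Flammia, PRX Quantum **2**, 010322 (2021).
16. W. Yu, J. Sun, Z. Han and X. Yuan, Quantum **7**, 1045 (2023).
17. C. H. Baldwin, A. Kalev and I. H. Deutsch, arXiv:1404.2877.
18. E. Candès and T. Tao, Ann. Statist. **35**, 2313 (2007).
19. J. Briët, M. Christandl, I. Leigh, A. Shpilka and J. Zuiddam, *Discreteness of asymptotic tensor ranks*, arXiv:2306.01718.
20. J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
21. S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut, Appl. Comput. Harmon. Anal. **53**, 231 (2021).

## Appendix A: Derivative estimation

We use polynomial interpolation, as in [7]. If $\|H\|\le\Lambda$, the function $f(t)=\langle\beta^S\rangle_{\psi_s(t)}$ satisfies $|f^{(j)}|\le(2\Lambda)^j$.

Fix $d\ge1$ and put $\tau=d/(2e^2\Lambda)$. Let $0=t_0<\dots<t_d=\tau$ be the extremal points of the degree-$d$ Chebyshev polynomial on $[0,\tau]$. Let $g_j$ be the derivative at $0$ of the $j$th Lagrange basis polynomial. Then $\sum_jg_jp(t_j)=p'(0)$ whenever $\deg p\le d$. The $g_j$ alternate in sign, so applying this identity to the Chebyshev polynomial gives
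$$\Gamma:=\sum_j|g_j|=2d^2/\tau=4e^2d\Lambda .$$
On $[0,\tau]$, $f$ differs from its degree-$d$ Taylor polynomial at $0$ by at most $(2\Lambda\tau)^{d+1}/(d+1)!\le e^{-d}$. Hence $|\sum_jg_jf(t_j)-f'(0)|\le\Gamma e^{-d}$.

In each shot, choose the time $t_j$ with probability $|g_j|/\Gamma$, and record $\Gamma\operatorname{sgn}(g_j)$ times the observed value of $\beta^S$. The average of $\nu$ shots estimates $b_{s,S}$ with
$$v\le\Gamma^2/\nu,\qquad B\le\Gamma e^{-d}. \tag{6}$$
The same shots serve every $S$.

## Appendix B: Statistical error of random settings

**Choosing the weights.** Let $w_P>0$ be weights on $\mathcal P$, with total $|w|$. For given axes and a visible $P$, let $R_P$ and $C_P$ be the total weights of the visible strings in its row and in its column. Define
$$\mu_P(w)=\mathbb E\big[\min(R_P,C_P)\ \big|\ P\text{ visible}\big].$$
For each choice of axes, bound the minimum by the weight of the line to which $P$ is assigned. Each line is used at most $\kappa$ times, and the line weights sum to at most $2|w|$. Thus $\sum_{P\text{ visible}}\min(R_P,C_P)\le2\kappa|w|$. Averaging and using (3) gives
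$$\sum_P\mu_P(w)\le6\kappa|w|.$$

Set $L=12\kappa$, and iterate the map $w_P\mapsto1+\mu_P(w)/L$ from $w_P=1$. The map is continuous and order preserving, so the iterates increase. It sends total weight $|w|$ to at most $M+|w|/2$, so their totals stay below $2M$. The limit satisfies
$$Lw_P=L+\mu_P(w),\qquad |w|\le2M. \tag{7}$$

**Proof of Theorem 2.** Let $W=\operatorname{diag}(w)$. For a setting $s$, define vectors $u_{s,S}\in\mathbb R^{\mathcal P}$ and a matrix $A_s$ by
$$u_{s,S}(P)=\tfrac12\sqrt{w_P}\,K_{(s,S),P},\qquad A_s=\sum_S\frac{u_{s,S}u_{s,S}^{\mathsf T}}{L+\|u_{s,S}\|^2}.$$
By (2), the vectors of one setting have disjoint supports, so $0\preceq A_s\preceq I$. Moreover, $\|u_{s,S}\|^2$ is the visible weight of row $S$, which does not depend on the signs.

Distinct strings in one row have distinct columns. Averaging over the signs therefore removes all off-diagonal entries of $A_s$. Exchanging the axes preserves their distribution and swaps $R_P$ with $C_P$, so
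$$(\mathbb EA_s)_{PP}=\frac{p_Pw_P}{2}\,\mathbb E\Big[\frac1{L+R_P}+\frac1{L+C_P}\ \Big|\ P\text{ visible}\Big]\ge\frac{p_Pw_P}{2(L+\mu_P)}\ge\frac1{6L}.$$
Here we kept the larger of the two fractions, applied Jensen's inequality, and then used (3) and (7).

The matrix Chernoff bound [20] states the following. If $0\preceq A_s\preceq I$ are independent $M\times M$ matrices and $\sum_s\mathbb EA_s\succeq\lambda I$, then $\sum_sA_s\succeq\lambda I/2$ except with probability $Me^{-\lambda/8}$. With $\lambda=m/(6L)$, this probability is at most $\delta$. Outside the exceptional event,
$$\tfrac14W^{1/2}K^{\mathsf T}KW^{1/2}=\sum_{s,S}u_{s,S}u_{s,S}^{\mathsf T}\succeq L\sum_sA_s\succeq\frac m{12}I .$$
Hence $(K^{\mathsf T}K/m)^{-1}\preceq3W$, and $a_{\rm stat}\le3|w|\le6M$. ∎

**Lattice Hamiltonians.** A visible string has nonempty $S$ and $T$, and $S\cup T$ is its support. Let $\gamma(S)$ count the cubes of side $k$ in $\mathbb Z^D$ that contain $S$. Assign each cell to the line with the smaller $\gamma$, breaking ties arbitrarily. The number of cells assigned to row $S$ is at most
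$$\sum_{\text{cubes }Q\supseteq S}\ \sum_{\emptyset\ne T\subseteq Q}\frac{\gamma(T)}{\gamma(S)}=\sum_{\emptyset\ne T\subseteq Q_0}\gamma(T)=\sum_{x\in\mathbb Z^D}\big(2^{|Q_0\cap(Q_0+x)|}-1\big),$$
where $Q_0$ is any fixed cube. A nonempty intersection has $\prod_a(k-|x_a|)\le k^D-\|x\|_1$ sites. The sum is therefore at most $2^{k^D}\sum_x2^{-\|x\|_1}=3^D2^{k^D}$. The same bound holds for columns.

## Appendix C: Structured settings

We prove Theorem 3. Put $q=15/16$. The list is built in rounds $j=0,1,\dots$, and at the start of round $j$ at most $q^jM$ strings will be *unsolved*. The construction stops when none remain. It does not depend on measurement results.

**Choosing the axes.** Suppose $u\ge1$ strings are unsolved. By (3), some choice of axes makes $V\ge u/3$ of them visible. Call a line *crowded* if it contains more than $2\sqrt V$ of these $V$ strings.

There are fewer than $\sqrt V/2$ crowded rows and fewer than $\sqrt V/2$ crowded columns. So fewer than $V/4$ of the strings lie in two crowded lines. After exchanging the axes if necessary, at least $3V/8\ge u/8$ of them lie in uncrowded rows. Call these the *targets*.

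**Choosing the signs.** Let $m_j=2^\ell$ be the power of two with
$$256\sqrt M\,q^{j/4}\le m_j<512\sqrt M\,q^{j/4},$$
and put $\theta_j=q^{j/4}/128$. Then $2\sqrt u/m_j\le\theta_j$. Since $1-q^{1/4}\ge1/64$, we also have
$$\sum_jm_j<2^{15}\sqrt M,\qquad\sum_j\theta_j\le\tfrac12 .$$

Choose $G\in\mathbb F_2^{n\times\ell}$ and $h\in\mathbb F_2^n$ independently and uniformly. Round $j$ has one setting for each $z\in\mathbb F_2^\ell$, with signs $\epsilon_i=(-1)^{(Gz+h)_i}$. Identify subsets with binary vectors. For visible $P,Q$ in the same row $S$, equation (2) gives
$$\chi_{PQ}:=\frac1{4m_j}\sum_zK_{(z,S),P}K_{(z,S),Q}=\pm(-1)^{h\cdot(T_P+T_Q)}\,\mathbf 1\big[G^{\mathsf T}(T_P+T_Q)=0\big]. \tag{8}$$
The prefactor does not depend on $h$, and $\chi_{PP}=1$. Set $\chi_{PQ}=0$ for all other pairs. Distinct strings *collide* if $\chi_{PQ}\ne0$. For visible strings in the same row, this has probability $1/m_j$.

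A given target collides with another unsolved string with probability at most $\theta_j\le1/128$. By Markov's inequality, with probability greater than $1/2$ at least half of the targets have no such collision. Draw $G$ conditioned on this event, which at most doubles any probability. Declare the targets without such a collision solved. At least $u/16$ strings are solved, so the induction continues.

**Decoding.** For a string $P$ solved in round $j$, set
$$\hat c_P=\frac1{4m_j}\sum_zK_{(z,S_P),P}\,\hat b_{z,S_P}-\sum_{Q\text{ solved earlier}}\chi_{PQ}\,\hat c_Q .$$
By (1) and (8), the error $\Delta_P=\hat c_P-c_P$ obeys
$$\Delta_P=\xi_P-\sum_{Q\text{ solved earlier}}\chi_{PQ}\Delta_Q,\qquad \xi_P=\frac1{4m_j}\sum_zK_{(z,S_P),P}\,(\hat b-b)_{z,S_P}.$$
The sum $\xi_P$ uses one estimate from each of $m_j$ independently run settings. Given the list, $\mathbb E\xi_P^2\le\frac14(v/m_j+B^2)$.

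**Propagation of errors.** Condition on the earlier rounds, including their data, and on $G$. Distinct strings in one row give distinct characters of $h$ in (8). Hence
$$\mathbb E_h\Big(\sum_Q\chi_{PQ}\Delta_Q\Big)^2=\sum_{Q\text{ colliding with }P}\Delta_Q^2,$$
where both sums run over strings solved earlier. Each such $Q$ shares its row with at most $2\sqrt u$ targets. Averaged over $G$, it therefore collides with at most $2\theta_j$ of them.

Let $E_j$ be the expected total squared error of the strings solved before round $j$. Let $n_j$ be the expected number solved in round $j$. Using $(x-y)^2\le2x^2+2y^2$, we obtain
$$E_{j+1}\le(1+4\theta_j)E_j+\tfrac12n_j\,(v/m_j+B^2).$$
We have $\prod_j(1+4\theta_j)\le e^2$ and $\sum_jn_j=M$. Since $n_j\le q^jM$ and $1-q^{3/4}\ge3/64$,
$$\sum_j\frac{n_j}{m_j}\le\frac{\sqrt M}{256}\sum_jq^{3j/4}\le\frac{\sqrt M}{12}.$$
The total error is thus at most $\frac{e^2}2\big(v\sqrt M/12+MB^2\big)$, which implies (4).

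**Consequences.** The decoder is a matrix $R$ with $RK=I$. Applying (4) to independent noise of mean zero and unit variance gives $\mathbb E\|R\|_F^2\le\sqrt M$. Fix a list with $\|R\|_F^2\le\sqrt M$. The pseudoinverse has the least Frobenius norm among left inverses, so $a_{\rm stat}\le m\|R\|_F^2\le2^{15}M$. This is (a).

For (b), use (6) with $\nu=\lfloor N/(2^{15}\sqrt M)\rfloor$ shots per setting and $d=\lceil\ln N\rceil$. ∎

## Appendix D: Counting equations

We prove Theorem 5. Let $K_s$ be the block of $K$ belonging to setting $s$. For a subspace $U\subseteq\mathbb R^{\mathcal P}$, put
$$r(U)=\mathbb E\dim(K_sU),\qquad g(U)=\dim U-\rho\,r(U).$$
The minors of $K_s|_U$ are analytic functions on the connected manifold of Bloch vectors. So, for generic settings, $\dim(K_sU)$ almost surely equals its maximum over all product settings. For both distributions, $g$ takes finitely many values and has a maximum.

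**The worst subspace is spanned by strings.** For any linear map $K_s$,
$$\dim K_s(U+U')+\dim K_s(U\cap U')\le\dim K_sU+\dim K_sU'.$$
Hence $g(U+U')+g(U\cap U')\ge g(U)+g(U')$. The sum of two maximizers is therefore a maximizer, and there is a unique largest one, $U_*$.

Conjugation by a Pauli string preserves both distributions of settings, up to relabelling outcomes. It therefore preserves $g$ and $U_*$. Distinct strings transform under distinct characters of the Pauli group, so $U_*$ is spanned by a subset of $\mathcal P$. By the definition of $\rho$, $g(U_*)\le0$. We conclude that
$$r(U)\ge\dim U/\rho\quad\text{for every subspace }U. \tag{9}$$

**The two bounds.** Apply (9) to the common kernel of the settings drawn so far. Each new setting multiplies its expected dimension by at most $1-1/\rho$. After $m$ settings, the kernel is nonzero with probability at most $Me^{-m/\rho}$. For $m>\rho\ln M$ this is less than one, so an identifying list exists.

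Conversely, let $\mathcal Q$ attain the maximum defining $\rho$. Identification requires the ranks of the $m$ blocks on $\mathcal Q$ to sum to at least $|\mathcal Q|$. By Markov's inequality, this has probability at most $m/\rho$. No product setting exceeds the generic rank, so $m_{\min}\ge\rho$.

**Hypergraphs.** Here the family and the generic distribution are also invariant under single-qubit Clifford gates. So $U_*$ is spanned by all strings with supports in some $\mathcal F\subseteq\mathcal E$. The argument for (9) then applies with $\rho$ replaced by the largest ratio over such subfamilies, so that ratio equals $\rho$.

It remains to show that such a subfamily has $r=|\partial\mathcal F|$. In a generic setting, the outcome probabilities satisfy
$$\dot p(x)=2p(x)\operatorname{Im}\frac{\langle x|H|\psi\rangle}{\langle x|\psi\rangle}\qquad\text{at }t=0.$$
The last factor is a sum of real functions, each depending only on the outcomes in one edge of $\mathcal F$. Such sums form a space of dimension $|\partial\mathcal F|+1$. The constraint $\sum_x\dot p(x)=0$ removes one dimension, so $r\le|\partial\mathcal F|$.

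A complementary setting attains this bound. Given $\emptyset\ne S\subseteq e\in\mathcal F$, pick $i\in S$ and put $T=(e\setminus S)\cup\{i\}$. The cell $(S,T)$ is a visible string with support $e$ in row $S$. ∎

## Appendix E: Unknown terms

We prove Theorem 6 using the following special case of [21, Theorem 1.1]. Let $y\in\mathbb R^d$ be a random vector with $\mathbb Eyy^{\mathsf T}=I$ and $\|y\|_\infty\le\sqrt2$. Let $\sigma\ge2$, and take $m_0\ge C_0\,\sigma\ln^2(2\sigma)\ln(2d/\delta')$ independent copies $y_i$, where $C_0$ is an absolute constant. With probability at least $1-\delta'$,
$$\frac1{m_0}\sum_i\langle y_i,x\rangle^2\ge\tfrac12\|x\|_2^2\quad\text{whenever }\|x\|_1\le\sqrt\sigma\,\|x\|_2 . \tag{10}$$

**One line.** Use the table for the axes $\alpha_i=Z$ and $\beta_i=X$. In any complementary setting, the equation containing $P$ is determined by the preparation axes alone. So the first half of our settings gives equations along the rows of this table, and the second half along its columns.

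Fix a line $u$ with nonempty label. In a setting from the corresponding half, each string on $u$ is visible with probability $1/2$. By (2), the coefficients of its equation, divided by $\sqrt2$, form a vector $y$ as above.

Apply (10) with $m_0=m/2$ and $\sigma=128\sqrt M$, and take a union bound over at most $2|\mathcal D|$ lines. Write $x_u$ for the restriction of $x$ to $u$, and $K_u$ for the equations of $u$. Whether or not $x_u$ meets the condition in (10),
$$\|x_u\|_2\le\sqrt{2/m}\,\|K_ux\|_2+\|x_u\|_1/\sqrt\sigma . \tag{11}$$

**Combining the lines.** Let $J$ be any set of at most $M$ strings. Assign a string with one empty label to its other line, and assign the rest by Lemma 1. Each line $u$ receives a set $J_u$ of size at most $2\sqrt M$, and lines with empty label receive nothing. Every string lies on two lines, so (11) and the Cauchy–Schwarz inequality give
$$\|x_J\|_1\le\sum_u\sqrt{|J_u|}\,\|x_u\|_2\le\sqrt{2M/m}\,\|Kx\|_2+\tfrac14\|x\|_1 . \tag{12}$$

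Now take $x=\hat c-c$, and let $J$ be the support of $c$. Since $\|\hat c\|_1\le\|c\|_1$, we have $\|x\|_1\le2\|x_J\|_1$. Then (12) gives $\|x\|_1^2\le32M\|Kx\|_2^2/m$. Both $c$ and $\hat c$ are feasible, so
$$\|Kx\|_2^2\le\|x\|_1\|K^{\mathsf T}Kx\|_\infty\le2m\eta\|x\|_1.$$
Hence $\|x\|_1\le64M\eta$.

**Feasibility.** Use the estimator of Appendix A with $d=\lceil\ln N\rceil$. By (2), each entry of $K^{\mathsf T}\hat b/m$ is an average of $N$ independent variables bounded by $2\Gamma$. Its bias is at most $2\Gamma/N$. By Hoeffding's inequality and a union bound, $c$ is feasible with probability $1-\delta$ for
$$\eta=2\Gamma\Big(1/N+\sqrt{2\ln(2|\mathcal D|/\delta)/N}\Big).\qquad∎$$

## Appendix F: General linear families

A *right test* is a map $H\mapsto Hu$, where $u$ is a product vector. A *left test* is a map $H\mapsto\phi H$, where $\phi$ is a product covector.

**Lemma 8.** *If a complex space $\mathcal V$ of $n$-qubit operators has dimension less than $\binom{\ell+2}2$, then some collection of at most $\ell$ tests has zero common kernel on $\mathcal V$.*

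*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial. If some left test has rank at least $\ell+1$ on $\mathcal V$, its kernel has dimension less than $\binom{\ell+1}2$, and the induction hypothesis applies.

Otherwise, choose right tests one at a time. While $u_1,\dots,u_{j-1}$ have a nonzero operator $H_j$ in their common kernel, choose a product vector $u_j$ with $H_ju_j\ne0$. Suppose this could be done $\ell+1$ times. Each $\phi H_ju_j$ is a nonzero polynomial in the factors of $\phi$, so some product covector makes all of them nonzero. The matrix $(\phi H_ju_i)$ is then triangular with nonzero diagonal. Thus the left test $\phi$ has rank at least $\ell+1$, a contradiction. ∎

**Proof of Theorem 7.** Let $m=\lceil\sqrt{2M+2}\,\rceil$, so that $M+1<\binom{m+1}2$. Apply Lemma 8 with $\ell=m-1$ to the complex span of $\mathcal W$ and $I$. Add tests until there are $m$ in total and both kinds occur. Injectivity is an open condition, so after a small perturbation we may assume $\phi_au_b\ne0$ for all $a,b$.

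Suppose $H$ lies in the complex span of $\mathcal W$, each $u_b$ is a right eigenvector of $H$, and each $\phi_a$ is a left eigenvector. Evaluating $\phi_aHu_b$ in two ways shows that all the eigenvalues equal one number $\mu$. Then $H-\mu I$ lies in the kernel of every test, so it vanishes. Since $H$ is traceless, $H=0$. These $m$ eigenvector conditions therefore form a linear system of rank $M$.

We now obtain these conditions as limits of settings. For $V=\bigotimes_iV_i$ with $V_i\in SU(2)$, prepare $V|0\rangle$ and measure the observables $V_iXV_i^{-1}$. Let $|S\rangle$ be the computational basis state with ones on $S$. Equation (1) reads
$$b_S=i\big(\langle0|V^{-1}HV|S\rangle-\langle S|V^{-1}HV|0\rangle\big).$$
This expression extends polynomially to $V_i\in SL_2(\mathbb C)$.

Replace each $V_i$ by $V_i\operatorname{diag}(\lambda,\lambda^{-1})$. The two terms are multiplied by $\lambda^{-2|S|}$ and $\lambda^{2|S|}$ respectively. After rescaling each equation, the limit $\lambda\to\infty$ of the system $b_S=0$ says that $V|0\rangle$ is a right eigenvector. The limit $\lambda\to0$ says that $\langle0|V^{-1}$ is a left eigenvector. Every nonzero product vector or covector arises in this way.

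Full rank persists near the limit. Hence some $M\times M$ minor of $K$ is a nonzero polynomial on $SL_2(\mathbb C)^{nm}$. The subgroup $SU(2)^{nm}$ is Zariski dense, so this minor is nonzero for some physical list of settings. As a nonzero analytic function of the Bloch vectors, it is nonzero for almost every list. ∎
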